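# A WEAK JACOBIAN PENALTY IS A TIME DELAY

Claude

*Autonomous unpublished manuscript*

## Leading-Order Bias–Discretization Cancellation for All Bounded Data

## Abstract

A solver's error can offset the bias of a learned diffusion model. We show that one training objective makes this cancellation available for all bounded data, through a rule that does not involve the target. For denoising score matching with a Jacobian penalty of weight $\lambda$, the population minimizer is, to first order, the exact denoiser delayed by $\lambda$ along its own trajectory.

Take any compactly supported data law other than a point mass, in any dimension, with exact initialization and positive terminal noise. For sufficiently small $\lambda$ and every step size $h\le2\lambda$, a solver that looks ahead by $\lambda+h/2$ has $W_2$ error $O(\lambda^2)$. Heun's method, with the same number of network evaluations (NFE), has error of exact order $\lambda$.

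At $h=2\lambda$ the better solver is a known first-order sampler. With any $C^1$ network whose excess penalized loss is at most $\varepsilon^2$ at each noise level, its total variation error is $O(d^{C}T(\lambda^2+\varepsilon/\sqrt\lambda))$. Here $T\ge1$ is the logarithmic noise range, the constants are absolute, and no Lipschitz bound is assumed. Tuning $\lambda$ gives error $O(\varepsilon^{4/5})$, whereas Heun at equal or larger NFE has worst-case error $\Omega(\varepsilon^{2/3})$ for every small $\lambda$. Below an explicit threshold on $\lambda$, Jacobian-shaped noise removes the minimizer's bias exactly. The implicit bias of unpenalized training is not covered.

## 1 Introduction

A deterministic diffusion sampler makes two errors. From one initial sample, let $Z^\star$ be the endpoint of the exact probability flow, $\bar Z$ the endpoint of the learned flow, and $Z_N$ the output of an $N$-step solver. Put

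$$B=\bar Z-Z^\star,\qquad E=Z_N-\bar Z. \tag{1}$$

Numerical order controls $E$, but the sample is wrong by $B+E$. Anonymous (2026) constructs one-dimensional fields for which the two terms oppose each other, so that Euler beats Heun in $W_2$ at equal NFE. Those fields are chosen by hand, the relative gain vanishes with the budget, and predicting the winner uses the exact score. Three questions remain:

- Can a training objective force cancellation for general targets?
- Can the gain be large?
- Can the solver be chosen without an oracle?

We answer all three for denoisers trained with a squared Jacobian penalty. In logarithmic signal-to-noise time, a penalty of weight $\lambda$ delays the denoiser by $\lambda$. An Euler step of length $h$ uses a stale prediction, which adds a delay of $h/2$. A second evaluation placed $\tau$ ahead, with weight $\theta$, subtracts $\theta\tau$. The three effects move the endpoint along a single direction $V$:

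$$\boxed{\,Z_N-Z^\star=\Big(\lambda+\frac h2-\theta\tau\Big)V+O_{L_2}\big((|\lambda|+h+\tau)^2\big).\,} \tag{2}$$

The direction depends on the target. Its coefficient does not.

The paper makes three contributions. Each assumes compactly supported data and positive terminal noise, and the lower bounds exclude point masses.

- **Cancellation for every such target.** For the population minimizer and small parameters, Theorem 1 proves Equation 2 and shows that $V$ always changes the output law. Making the coefficient zero improves on Heun in $W_2$ by a factor of order at least $1/\lambda$, at every sufficiently large budget (Corollary 2).
- **A guarantee from the training loss alone.** For the matched first-order sampler and arbitrary $C^1$ networks, Theorem 3 bounds total variation by the penalty weight and the excess population loss. The advantage over Heun persists in the worst case after each method tunes its own small $\lambda$ (Corollary 4).
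- **Exact cancellation.** For $\lambda$ below an explicit threshold, a reverse SDE whose noise is shaped by the minimizer's Jacobian has no bias (Proposition 5).

The paper is theoretical. All proofs are in Section 3 and the appendices.

## 2 Related Work and Scope

**Signed solver errors.** The decomposition in Equation 1 and the question of its sign come from Anonymous (2026). Jiao et al. (2025) introduce the forward-value sampler and show that its leading defect is opposite to that of DDIM (Song et al., 2021). We identify a training bias that this defect cancels. Jiao et al. (2026) give a Gaussian example on which DDIM trajectories converge no faster than first order. Corollary 2(c) gives a distributional lower bound for all compactly supported data other than point masses.

Table 1: The closest statements.

| Result | What cancels | Setting |
|---|---|---|
| Jiao et al. (2025), Thm. 3 | Two solver defects | One learned ODE |
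| Anonymous (2026), Thm. 1 and Prop. 2 | Euler's defect and a vanishing fraction of a prescribed bias | One-dimensional Gaussian target |
| Theorem 1 here | A solver defect and the whole leading bias of a training objective | Bounded data in any dimension, weak penalty |

**Backward error analysis.** Discretization has been interpreted as regularization for gradient descent (Barrett & Dherin, 2021) and for the JKO scheme (Halmos & Hanin, 2025). Hurault et al. (2026) expand the weak error of diffusion samplers. Obzherin & Khrulkov (2026) express solver defects at the level of densities. Our endpoint expansion uses the same classical technique. The new steps are matching the defect to a training objective and proving that its effect on the law is never zero. The identity behind the match is a form of the martingale equation for denoisers (Daras et al., 2023; Lai et al., 2023).

**Jacobian penalties.** The penalty is that of the contractive autoencoder (Rifai et al., 2011), whose small-weight limit was studied by Alain & Bengio (2014). Rifai et al. (2012) sample from such models using Jacobian-shaped noise. The calculation in Proposition 5 is related to the variational construction of Stein kernels by Courtade et al. (2019).

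**Convergence with learned scores.** Total variation bounds for ODE samplers typically assume Jacobian accuracy (Li et al., 2024) or derivative bounds on the network (Huang et al., 2025). Ordinary score matching does not supply these (Cont, 2026). The penalized loss does control the Jacobian, but it introduces a bias. Theorem 3 keeps that control and cancels the leading bias.

## 3 Setup: Training and Solving on One Clock

### 3.1 The probability flow

Let $X\sim\mu$ take values in $\mathbb R^d$ with $|X|\le R$, and let $G\sim\mathcal N(0,I)$ be independent of $X$. Define

$$p_u=\text{density of }e^uX+G,\qquad v_u(z)=\mathbb E[e^uX\mid e^uX+G=z]=z+\nabla\log p_u(z).$$

A VP or VE diffusion takes this form after the state is divided by its noise level and the data are rescaled. The probability flow is $dz/du=v_u(z)$.

Samplers start from $Z_0\sim p_0$, run to time $T$, and are compared with $p_T$. Thus $T$ is the logarithm of the range of signal-to-noise ratios. Fields are defined for $u\in[0,T+1]$, and we set $\rho=Re^{T+1}$.

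Write $K=\nabla v$ and $L=\Delta+\nabla\log p_u\cdot\nabla$, with $L$ acting componentwise. The function

$$Q=\int \exp\big(e^uz\cdot x-e^{2u}|x|^2/2\big)\,\mu(dx)$$

satisfies $v=\nabla\log Q$ and $\partial_uQ=z\cdot\nabla Q-\Delta Q$. Hence $\partial_u\log Q=z\cdot v-\operatorname{div}v-|v|^2$. This equation and its gradient give

$$\partial_up=-\operatorname{div}(pv),\qquad (\partial_u+v\cdot\nabla)v=v-Lv. \tag{3}$$

### 3.2 The penalized objective

For $\lambda\ge0$, consider

$$J_{u,\lambda}(f)=\mathbb E\,|f(e^uX+G)-e^uX|^2+\lambda\,\mathbb E\,\|\nabla f(e^uX+G)\|_F^2. \tag{4}$$

Let $v_u^\lambda$ be its minimizer over the weighted Sobolev space $H^1(p_u)$, so that $v^0=v$. The *excess loss* of $f$ at time $u$ is $J_{u,\lambda}(f)-J_{u,\lambda}(v_u^\lambda)$.

For $\lambda<0$, define $v^\lambda=3v^{|\lambda|}-2v^{2|\lambda|}$. This field guides a model away from a more strongly penalized copy, as in autoguidance (Karras et al., 2024).

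### 3.3 Solvers at equal NFE

Let $h=T/N$ and $u_n=nh$. For a field $f$, a lookahead $\tau\in[0,1]$ and a weight $\theta\in[0,1]$, one step from $(z,u)$ is

$$y=z+(e^\tau-1)f_u(z),\qquad S(z)=z+(e^h-1)\big[(1-\theta)f_u(z)+\theta e^{-\tau}f_{u+\tau}(y)\big]. \tag{5}$$

Its *net delay* is $\kappa=\lambda+h/2-\theta\tau$. One evaluation of $f$ counts as one NFE.

| Solver | $(\theta,\tau)$ | NFE per step | $\kappa$ |
|---|---|---|---|
| Euler (DDIM) | $(0,0)$ | 1 | $\lambda+h/2$ |
| Heun | $(1/2,h)$ | 2 | $\lambda$ |
| Forward-value, with DDIM predictor | $(1,h)$ | 2 | $\lambda-h/2$ |
| Matched lookahead | $(1,\lambda+h/2)$ | 2 | $0$ |

Euler and Heun are the classical methods in the time variable $e^u$. The last two rows coincide when $h=2\lambda$.

## 4 Target-Independent Cancellation and Its Robustness

### 4.1 The net delay determines the leading error

**Theorem 1 (Delay law).** *Let $\mu$ be compactly supported and not a point mass, and let $T>0$. There are $V\in L_2(p_0;\mathbb R^d)$ and $\lambda_0,c,C>0$, depending only on $\mu$ and $T$, with the following property. Run Equation 5 with $f=v^\lambda$ and $|\lambda|,h,\tau\le\lambda_0$. Let $q$ be the law of $Z_N$, and put $\eta=|\lambda|+h+\tau$. Then*

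$$\|Z_N-Z^\star-\kappa V(Z_0)\|_{L_2}\le C\eta^2, \tag{6}$$

$$c|\kappa|-C\eta^2\le W_2(q,p_T)\le C(|\kappa|+\eta^2),\qquad \mathrm{TV}(q,p_T)\ge c|\kappa|-C\eta^2. \tag{7}$$

*The same statements hold for exact integration of $v^\lambda$, with $h=\tau=0$.*

Write $\bar q$ for the output law under exact integration. Subscripts E, H and LA denote Euler, Heun and matched lookahead.

**Corollary 2 (Rankings at equal NFE).** *Under the assumptions of Theorem 1, the following hold for sufficiently small $|\lambda|$ and $h$.*

*(a) If $\lambda>0$, then for every $N$ with $h\le2\lambda$,*

$$W_2(q_{\rm H},\bar q)\le C\lambda^2,\qquad W_2(q_{\rm LA},\bar q)\ge c\lambda,$$
$$W_2(q_{\rm H},p_T)\ge c\lambda,\qquad W_2(q_{\rm LA},p_T)\le C\lambda^2.$$

*The $L_2$ cosine between $B$ and $E_{\rm LA}$ is $-1+O(\lambda^2)$.*

*(b) If $\lambda=-h/2$ and $N$ is even, Euler has target $W_2$ error at most $C\lambda^2$. Heun with the same NFE has error at least $c|\lambda|$.*

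*(c) With the exact denoiser, $ch\le W_2(q_{\rm E},p_T)\le Ch$. Euler's endpoint is within $Ch^2$, in $L_2$, of the exact endpoint for the field $v^{h/2}$.*

In part (a) the trained field is fixed, and the ratio of target errors remains $O(\lambda)$ as the budget grows. The solver needs only the training weight $\lambda$. Part (c) says that, to leading order, DDIM itself imposes a Jacobian penalty of weight $h/2$.

### 4.2 Arbitrary networks and absolute constants

Theorem 1 concerns the exact minimizer, and its constants depend on the target. The next upper bound has neither restriction.

**Theorem 3 (The penalized loss controls the sampler).** *There is an absolute constant $C$ with the following property. Let $\mu$ be compactly supported, $T\ge1$, $h=T/N\le1$ and $\lambda=h/2$. Suppose that at each grid time $f_{u_n}\in C^1\cap H^1(p_{u_n})$ has excess loss at most $\varepsilon^2$. Then the forward-value sampler satisfies*

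$$\mathrm{TV}(q,p_T)\le C\,d^{C}\,T\Big(\lambda^2+\frac{\varepsilon}{\sqrt\lambda}\Big). \tag{8}$$

The support radius does not appear, and the steps need not be invertible. Starting from $\mathcal N(0,I)$ adds at most $\mathrm{TV}(p_0,\mathcal N(0,I))\le\mathbb E|X|/2$.

One could try to avoid the bias by weakening the penalty and keeping Heun. This loses too much control of the Jacobian.

**Corollary 4 (Separation after tuning).** *Let $\mu$ be compactly supported and not a point mass, and let $T\ge1$. There are $\lambda_1,\varepsilon_0,c>0$, depending on $\mu$ and $T$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $N_\varepsilon=\lceil T\varepsilon^{-2/5}\rceil$.*

*(a) With $N_\varepsilon$ steps and $\lambda=T/(2N_\varepsilon)$, the forward-value sampler has total variation error at most $Cd^CT\varepsilon^{4/5}$ for every network as in Theorem 3.*

*(b) For every $\lambda\in[0,\lambda_1]$ and every $N\ge N_\varepsilon$, there is a bounded, Lipschitz, $C^1$ field with excess loss at most $\varepsilon^2$ at all times on which Heun has total variation error at least $c\varepsilon^{2/3}$. The same holds for exact integration.*

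### 4.3 Exact cancellation with noise

**Proposition 5 (An unbiased sampler for the biased denoiser).** *Let $|X|\le R$ and $0\le\lambda\rho^2\le1/4$. With $\beta$ a Brownian motion, the equation*

$$dZ_u=\big(2v_u^\lambda(Z_u)-Z_u\big)\,du+\Big(2I+2\lambda\big[\nabla v_u^\lambda+(\nabla v_u^\lambda)^{\top}\big](Z_u)\Big)^{1/2}d\beta_u,\qquad Z_0\sim p_0, \tag{9}$$

*has a unique strong solution, and $Z_u\sim p_u$ for every $u\in[0,T]$.*

At $\lambda=0$ this is the usual reverse SDE. The sampler uses a Jacobian and a matrix square root, so this is not an equal-NFE statement.

### 4.4 Why the errors cancel

The Euler–Lagrange equation of Equation 4 is $(I-\lambda L)v^\lambda=v$, so the leading training bias is $\lambda Lv$. By Equation 3, the denoiser $e^{-u}v$ changes along an exact trajectory at rate $-L(e^{-u}v)$. Delaying the denoiser by $\lambda$ therefore causes the same leading error as the penalty.

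Two further difficulties arise. First, a displacement in several dimensions can leave the law unchanged, and contributions from different times can cancel. Lemma 7 excludes both possibilities by following trajectories that start far beyond an extreme point of the support. Second, a network with small loss may still fold space. Appendix C uses a maximal function to find a set of high probability on which each step is injective.

## 5 A Closed-Form Check

One-dimensional centered Gaussian data are unbounded and lie outside the theorems, but they give a direct check of the signs. Here $v=kz$, with $k'=2k(1-k)$ and marginal variance $P=1/(1-k)$. The minimizer is $v^\lambda=k_\lambda z$, where $k_\lambda=k/(1+\lambda(1-k))$.

For $\theta=1$ and $h\to0$, the velocity in Equation 5 has slope

$$k\,[1+(\tau-\lambda)(1-k)]+O((\lambda+\tau)^2).$$

The first-order error vanishes at $\tau=\lambda$. In Equation 9, the variance changes at rate

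$$2(2k_\lambda-1)P+2+4\lambda k_\lambda=2kP,$$

which is the exact rate.

## 6 Limitations and Conclusion

The results concern an explicit penalty and its population loss. They do not show that unpenalized networks have a bias of this form, and they give no sample complexity. Errors are measured at positive terminal noise. The threshold in Theorem 1 depends on the target and may be very small, and the exponent of $d$ in Theorem 3 is not optimized.

We do not claim that $\lambda^2$ or $\varepsilon^{4/5}$ is optimal over all samplers. Corollary 4 compares solvers within the objective in Equation 4, and other objectives can also estimate Jacobians (Meng et al., 2021). No experiments were run.

For this objective, the bias that training leaves in a denoiser is a timing error to leading order, whatever the bounded data. The solver can correct it using only the weight of the penalty.

## A Conventions and the Penalized Minimizer

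Outside Appendix C, constants may depend on $\mu$ and $T$. We write $O_*(a)$ for a quantity bounded by $Ca(1+|z|)^C$, where $z$ is the point under consideration or the initial point of a trajectory. Since $p_0$ has all moments, such a quantity is $O(a)$ in $L_2(p_0)$.

The spatial derivatives of $v$ are posterior cumulants of $e^uX$, so they are bounded. In particular, $|v|\le\rho$ and $0\preceq K\preceq\rho^2I$. By Equation 3, all mixed derivatives in $(z,u)$ are $O_*(1)$.

The exact flow $\Phi_{u\to u'}$ is therefore a smooth diffeomorphism carrying $p_u$ to $p_{u'}$. It and its inverse have bounded first and second spatial derivatives. Put $\Phi_u=\Phi_{0\to u}$ and $z_u^\star=\Phi_u(z)$.

**Lemma 6 (The minimizer).** *Unlabeled norms in (i) are in $L_2(p_u)$.*

*(i) For $\lambda\ge0$, the excess loss of $f$ equals $\|f-v^\lambda\|^2+\lambda\|\nabla f-\nabla v^\lambda\|^2$, and*

$$\|v^\lambda-v-\lambda Lv\|_{H^1(p_u)}\le\lambda^2\|L^2v\|_{H^1(p_u)}.$$

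*(ii) For $0\le\lambda\rho^2\le1/4$, the field $v^\lambda$ and its first two spatial derivatives are jointly continuous in $(z,u)$ and bounded uniformly in $\lambda$. Moreover, $\|\nabla v^\lambda\|_{\rm op}\le4\rho^2/3$ and*

$$v^\lambda-\lambda Lv^\lambda=v,\qquad v^\lambda=v+\lambda Lv+O_*(\lambda^2),\qquad\nabla v^\lambda=K+O_*(\lambda). \tag{10}$$

*Proof.* The case $\lambda=0$ is immediate, so let $\lambda>0$.

(i) Up to a constant, $J_{u,\lambda}(f)=\|f-v\|^2+\lambda\|\nabla f\|^2$. This coercive quadratic has a unique minimizer, characterized by

$$\langle v^\lambda,\phi\rangle+\lambda\langle\nabla v^\lambda,\nabla\phi\rangle=\langle v,\phi\rangle\qquad\text{for all }\phi\in H^1(p_u). \tag{11}$$

Expanding the square gives the formula for the excess loss.

For $C^2$ functions $g$ with polynomially bounded derivatives, $\langle\nabla g,\nabla\phi\rangle=-\langle Lg,\phi\rangle$. Also $(I-\lambda L)(v+\lambda Lv)=v-\lambda^2L^2v$. Hence $w=v^\lambda-v-\lambda Lv$ satisfies Equation 11 with $F=\lambda^2L^2v$ in place of $v$.

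Taking $\phi=w$ gives $\|w\|\le\|F\|$. Since $w$ minimizes $\|w-F\|^2+\lambda\|\nabla w\|^2$, comparison with $F$ gives $\|\nabla w\|\le\|\nabla F\|$.

(ii) Fix $u$. Let $d\Xi_t=(v_u(\Xi_t)-\Xi_t)\,dt+\sqrt2\,d\beta_t$ with $\Xi_0=z$. This diffusion has generator $L$. Its variational equations and its linear restoring drift give

$$\|\nabla_z\Xi_t\|_{\rm op}\le e^{\rho^2t},\qquad\|\nabla_z^2\Xi_t\|\le Cte^{2\rho^2t},\qquad\sup_t\mathbb E|\Xi_t|^j\le C_j(1+|z|)^j.$$

Define $\mathcal Rg(z)=\int_0^\infty e^{-t}\,\mathbb Eg(\Xi_{\lambda t})\,dt$. Because $2\lambda\rho^2\le1/2$, we may differentiate $\mathcal Rv$ twice under the integral. This gives the stated bounds, including $\|\nabla\mathcal Rv\|_{\rm op}\le\rho^2/(1-\lambda\rho^2)$. Dominated convergence gives joint continuity.

The resolvent equation and Itô's formula give $(I-\lambda L)\mathcal Rv=v$. Thus $\mathcal Rv$ satisfies Equation 11 and equals $v^\lambda$. Dynkin's formula then gives

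$$v^\lambda=v+\lambda\mathcal RLv=v+\lambda Lv+\lambda^2\mathcal RL^2v.$$

Both $\nabla\mathcal RLv$ and $\mathcal RL^2v$ are $O_*(1)$ by the bounds above. □

For small negative $\lambda$, the field $3v^{|\lambda|}-2v^{2|\lambda|}$ is likewise bounded, continuous and uniformly Lipschitz in $z$. It also equals $v+\lambda Lv+O_*(\lambda^2)$.

## B The Delay Law

### B.1 Endpoint expansion

The fields are bounded, so all iterates and stages remain within a fixed distance of the initial point.

Consider one step from $(z,u)$. The predictor is $y=z+\tau v+O_*(\eta^2)$. Apply Equation 10 at $(y,u+\tau)$, expand the smooth functions $v$ and $Lv$, and use Equation 3. This gives

$$e^{-\tau}v^\lambda_{u+\tau}(y)=v+(\lambda-\tau)Lv+O_*(\eta^2),$$

with the right side evaluated at $(z,u)$. Therefore

$$S(z)=z+(e^h-1)v+h(\lambda-\theta\tau)Lv+O_*(h\eta^2).$$

Equation 3 also gives

$$\Phi_{u\to u+h}(z)=z+(e^h-1)v-\tfrac12h^2Lv+O_*(h^3).$$

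Subtracting,

$$S(z)-\Phi_{u\to u+h}(z)=h\kappa Lv+O_*(h\eta^2). \tag{12}$$

We use the following linear response estimate here and in Appendix D. Suppose that $\delta_0=0$, that $|b|+|b'|=O_*(\alpha_2)$ on $[0,T]$, and that

$$\delta_{n+1}=\delta_n+hK_{u_n}(z^\star_{u_n})\delta_n+hb(u_n)+O_*(h\alpha_1). \tag{13}$$

Then

$$\delta_N=\int_0^T\nabla\Phi_{u\to T}(z_u^\star)\,b(u)\,du+O_*(\alpha_1+h\alpha_2). \tag{14}$$

Indeed, the integral is the terminal value of the solution of $\delta'=K\delta+b$ started at zero. That solution has second derivative $O_*(\alpha_2)$, so it satisfies the same recursion with remainder $O_*(h^2\alpha_2)$. Subtract the two recursions and use $(1+h\rho^2)^N\le e^{\rho^2T}$.

Now let $\delta_n=Z_n-z^\star_{u_n}$. An exact step is $e^{\rho^2h}$-Lipschitz, so Equation 12 gives

$$Z_n-z^\star_{u_n}=O_*(|\kappa|+\eta^2). \tag{15}$$

In particular, $\delta_n=O_*(\eta)$. Linearizing an exact step about $z^\star_{u_n}$ produces $\delta_n+hK\delta_n+O_*(h^2|\delta_n|+h|\delta_n|^2)$. Evaluating $Lv$ at $z^\star_{u_n}$ instead of $Z_n$ in Equation 12 costs $O_*(h\eta^2)$.

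Thus Equation 13 holds with $b(u)=\kappa(Lv)_u(z_u^\star)$, $\alpha_1=\eta^2$ and $\alpha_2=\eta$. This proves Equation 6, with

$$V(z)=\int_0^T\nabla\Phi_{u\to T}(z_u^\star)\,(Lv)_u(z_u^\star)\,du.$$

The upper bound in Equation 7 follows from the shared initial sample. For exact integration, let $h\to0$ in the pointwise estimate for Euler.

### B.2 The displacement always changes the law

Define the continuous functions

$$A_u=\frac{\operatorname{div}(p_uLv_u)}{p_u},\qquad\Psi(z)=\int_0^TA_u(z_u^\star)\,du.$$

**Lemma 7 (Nonvanishing).** *If $\mu$ is compactly supported and not a point mass, then $\Psi\not\equiv0$.*

*Proof.* Since $pLv=\operatorname{div}(pK)$, we have $A=p^{-1}\sum_{i,j}\partial_i\partial_j(pK_{ij})$.

Let $s=v-z$ and $Y=e^uX-v$, and write $\mathbb E_z$ for posterior expectation. Then $\nabla s=K-I$, and the cumulant formulas give

$$K=\mathbb E_zYY^\top,\qquad\operatorname{div}K=\mathbb E_z[Y|Y|^2],$$
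$$\sum_{i,j}\partial_i\partial_jK_{ij}=\mathbb E_z|Y|^4-(\operatorname{tr}K)^2-2\operatorname{tr}(K^2).$$

It follows that

$$A=\mathbb E_z\big(s\cdot Y+|Y|^2\big)^2-(\operatorname{tr}K)^2-\operatorname{tr}(K^2)-\operatorname{tr}K. \tag{16}$$

Choose $x_0\in\operatorname{supp}\mu$ of maximal norm. It is nonzero because $\mu$ is not a point mass. Put $\omega=x_0/|x_0|$ and $H(x)=|x_0|-\omega\cdot x$. On the support,

$$|x-x_0|^2\le2|x_0|\,H(x). \tag{17}$$

Let $\mu_t$ be the probability measure proportional to $e^{-tH}\mu$, and put $\chi(t)=\mathbb E_{\mu_t}H$. This function has three properties:

- $\chi>0$, by Equation 17 and $\mu\ne\delta_{x_0}$.
- $\chi'=-\operatorname{Var}_{\mu_t}H\le0$.
- $\chi(t)\to0$ as $t\to\infty$, because $x_0$ lies in the support.

Start the flow at $z=r\omega$. Then $z_u^\star=r\omega+O(1)$, uniformly in $r>0$ and $u\in[0,T]$. Since $|Y|\le2\rho$,

$$s\cdot Y+|Y|^2=-r\,\omega\cdot Y+O(|Y|).$$

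Equation 16 therefore gives $A_u(z_u^\star)\ge\frac12r^2\omega^\top K\omega-C\operatorname{tr}K$.

The posterior at $z_u^\star$ has a density with respect to $\mu_{e^ur}$ that is bounded above and below, uniformly in $r$ and $u$. A variance is a minimum of mean squared deviations, so $\omega^\top K\omega\ge-c\chi'(e^ur)$. Equation 17 gives $\operatorname{tr}K\le C\chi(e^ur)$. Integrating in $u$,

$$\Psi(r\omega)\ge c\,r\,[\chi(r)-\chi(e^Tr)]-C\chi(r).$$

Suppose $\Psi\equiv0$. Then $\chi(e^Tr)\ge(1-C'/r)\chi(r)$ for all $r>0$. Fixing $r>2C'$ and iterating yields

$$\chi(e^{kT}r)\ge\chi(r)\prod_{j\ge0}\big(1-C'e^{-jT}/r\big)>0\qquad\text{for every }k.$$

This contradicts $\chi(t)\to0$. □

### B.3 Proofs of Theorem 1 and Corollary 2

For $\phi\in C_c^\infty$, integration by parts at each time gives

$$\mathbb E[\nabla\phi(Z^\star)\cdot V(Z_0)]=\int_0^T\!\!\int\nabla(\phi\circ\Phi_{u\to T})\cdot Lv_u\;p_u\,dz\,du=-\mathbb E[\phi(Z^\star)\Psi(Z_0)].$$

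By Lemma 7, and because $\Phi_T$ is a diffeomorphism, some $\phi$ makes this quantity nonzero. Fix that $\phi$. Taylor's theorem and Equation 6 give

$$|\mathbb E\phi(Z_N)-\mathbb E\phi(Z^\star)|\ge c|\kappa|-C\eta^2.$$

Since $\phi$ is bounded and Lipschitz, both lower bounds in Equation 7 follow. The argument also shows that $V\neq0$. This completes the proof of Theorem 1.

In Corollary 2(a), both solvers have $\eta\le5\lambda$. Equation 6 gives

$$B=\lambda V+O_{L_2}(\lambda^2),\qquad E_{\rm H}=O_{L_2}(\lambda^2),\qquad E_{\rm LA}=-\lambda V+O_{L_2}(\lambda^2).$$

These expansions give the cosine and the bound on $W_2(q_{\rm H},\bar q)$. Equation 7 gives the two target errors. The remaining bound follows from $W_2(q_{\rm LA},\bar q)\ge W_2(\bar q,p_T)-W_2(q_{\rm LA},p_T)$.

In part (b), Euler has $\kappa=0$ and Heun has $\kappa=\lambda$, both with $\eta=O(|\lambda|)$. In part (c), Euler with the exact denoiser and exact integration of $v^{h/2}$ both have $\kappa=h/2$. □

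## C Proof of Theorem 3

All constants in this appendix are absolute. We may assume that $h$ is below an absolute threshold, since otherwise Equation 8 is trivial for large $C$.

Total variation does not increase under a measurable map. Writing $S_n$ for the step from $u_n$, we therefore have

$$\mathrm{TV}(q,p_T)\le\sum_{n<N}\mathrm{TV}\big((S_n)_\#p_{u_n},p_{u_{n+1}}\big). \tag{18}$$

It suffices to bound one term.

### C.1 Rescaling and local smoothness

Fix a step starting at $u$. Put $\tilde X=e^uX$, $r=e^{-2h}$ and $a=1-e^{-h}\le h$. Let $P_t$ be the density of $\tilde X+\sqrt t\,G$, and define

$$D_t(x)=x+t\nabla\log P_t(x),\qquad\mathcal L_t=\Delta+\nabla\log P_t\cdot\nabla,\qquad\bar D_t=D_t+\lambda t\mathcal L_tD_t.$$

Multiply states at time $u+h$ by $e^{-h}$. The networks become $F_1=f_u$ and $F_r(x)=e^{-h}f_{u+h}(e^hx)$. The step becomes

$$y(x)=x+a(F_1(x)-x),\qquad S(x)=x+a\big(F_r(y(x))-x\big).$$

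The exact step $\Phi$ solves $dx/dw=D_{e^{-2w}}(x)-x$ on $[0,h]$ and carries $P_1$ to $P_r$.

Define $m(x)>0$ by

$$m(x)^2=12+d+4\log\mathbb E\big[e^{|G|^2/4}\mid\tilde X+G=x\big].$$

Since $\mathbb E_{P_1}e^{m^2/4}=e^{3+d/4}2^{d/2}$, we have $\|m\|_{L_j(P_1)}\le C_j\sqrt d$ for every $j$. Powers of $d$ and absolute constants can be absorbed into powers of $m$.

The *window* of $x$ is the set of $(x',t)$ with $|x'-x|\le1/m(x)$ and $1-1/m(x)^2\le t\le1$.

**Lemma 8 (Local smoothness).** *On the window of $x$, each partial derivative of $\log P_t(x')$ in $(x',t)$ of order $j\ge1$ is bounded by $m(x)^{C_j}$.*

*Proof.* Each derivative is a polynomial in posterior moments of $x'-\tilde X$, with coefficients bounded by a polynomial in $d$. It suffices to bound those moments.

The posterior at $(x',t)$ is the posterior at $(x,1)$ reweighted by

$$w=\exp\big(|G|^2/2-|G+x'-x|^2/(2t)\big).$$

On the window, $|\log w|\le2+2|G|^2/m^2$. Since $m^2\ge12$, Jensen's inequality gives $\mathbb E[e^{3|G|^2/m^2}\mid x]\le e^3$. Hence $\mathbb E[w\mid x]\ge e^{-4}$ and $\mathbb E[|G|^jw\mid x]\le C_jm^j$. □

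Put $e_t=F_t-\bar D_t$ for $t\in\{1,r\}$. The field $L^2v$ and its gradient are polynomials in derivatives of $\log p$ of positive order. Lemma 8, applied at any time, gives $\|L^2v\|_{H^1(p)}\le Cd^C$. Lemma 6(i) then yields

$$\|e_t\|_{H^1(P_t)}\le\nu:=Cd^C\lambda^2+\varepsilon/\sqrt\lambda. \tag{19}$$

Because $T\ge1$, we may assume $\nu\le1$.

Call $x$ *regular* if $m(x)\le h^{-\gamma}$. Only finitely many factors $m^C$ occur in the pointwise estimates below, and their exponents do not depend on $\gamma$. Choose the absolute constant $\gamma>0$ so that each is at most $h^{-1/8}$ at regular points. In particular, $d\le h^{-1/8}$ whenever a regular point exists. Markov's inequality gives

$$P_1(x\text{ is not regular})\le h^3\,\mathbb E\,m^{3/\gamma}\le Cd^Ch^3. \tag{20}$$

### C.2 Cancellation in the smooth part

Let $\bar y$ and $\bar S$ be the stages obtained with $\bar D_t$ in place of $F_t$. Equation 3 says that $D_t$ changes at rate $-t\mathcal L_tD_t$ along the exact step. Consequently,

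$$\Phi(x)=x+a(D_1-x)-\tfrac12h^2\mathcal L_1D_1+O(h^3),$$
$$\bar S(x)=x+a(D_1-x)+h(\lambda-h)\mathcal L_1D_1+O(h^3).$$

With $\lambda=h/2$, the two maps have the same second-order Taylor polynomial in $h$ at every $x$. The same is then true of their Jacobians.

At a regular $x$, the exact trajectory and the smooth predictor move by at most $hm^C$. They stay in the window for all step lengths up to $h$. Lemma 8 bounds the third $h$-derivatives of both maps, and of their Jacobians, by $m^C$. Thus

$$|\bar S-\Phi|+\|\nabla\bar S-\nabla\Phi\|_F\le m^Ch^3\qquad\text{at regular points}. \tag{21}$$

### C.3 Controlling the network error

We use the pointwise maximal-function inequality for Sobolev maps (see Hajłasz, 1996), keeping track of the dimension. Put $\varrho=h^{1/4}$, and define

$$M_t(x)=\sup_{0<s\le\varrho}\frac1{|B(x,s)|}\int_{B(x,s)}\|\nabla e_t\|_F,\qquad g_t=|e_t|+4dM_t.$$

Continuity gives $\|\nabla e_t\|_F\le M_t$. We claim that

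$$|e_t(x)-e_t(x')|\le|x-x'|\,\big(g_t(x)+g_t(x')\big)\qquad\text{if }2d|x-x'|\le\varrho. \tag{22}$$

Set $s=2d|x-x'|$. Integrating along rays shows that the mean of $|e_t-e_t(x)|$ over $B(x,s)$ is at most $sM_t(x)$, and similarly at $x'$. The intersection of the two balls occupies a fraction at least $(1-1/(2d))^d\ge1/2$ of each. Averaging the triangle inequality over this intersection proves Equation 22.

Let $\Omega_t$ be the set of $x$ such that $P_t\ge P_t(x)/2$ throughout $B(x,\varrho)$. On $\Omega_t$,

$$M_t\sqrt{P_t}\le\sqrt2\,\mathcal M\big(\|\nabla e_t\|_F\sqrt{P_t}\big),$$

where $\mathcal M$ is the centered Hardy–Littlewood maximal operator over Euclidean balls. Its norm on $L_2(\mathbb R^d)$ is bounded independently of $d$ (Stein & Strömberg, 1983). Equation 19 therefore gives

$$\int_{\Omega_t}g_t^2\,P_t\le Cd^2\nu^2. \tag{23}$$

By Lemma 8, every point within $2\sqrt h$ of a regular point lies in $\Omega_1\cap\Omega_r$.

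### C.4 Injectivity on a large set

**The predictor.** Let $\mathcal E_1$ be the set of regular points with $g_1\le h^{-1/2}$. On this set,

$$|y(x)-x|\le2\sqrt h,\qquad\|\nabla y-I\|_F\le2\sqrt h.$$

For $x,x'\in\mathcal E_1$ with $|x-x'|\le4\sqrt h$, Lemma 8 and Equation 22 give

$$|y(x)-y(x')-(x-x')|\le3\sqrt h\,|x-x'|. \tag{24}$$

Two points of $\mathcal E_1$ with the same image are within $4\sqrt h$ of each other. Hence $y$ is injective on $\mathcal E_1$.

On this set, both $|\log P_r(y(x))-\log P_1(x)|$ and $|\log\det\nabla y|$ are at most $Ch^{3/8}$. A change of variables gives $y_\#(1_{\mathcal E_1}P_1)\le2\cdot1_{\Omega_r}P_r$. By Equation 23,

$$\int_{\mathcal E_1}g_r(y(x))^2\,P_1(x)\,dx\le Cd^2\nu^2. \tag{25}$$

**The full step.** Let $\mathcal E=\{x\in\mathcal E_1:g_r(y(x))\le h^{-1/2}\}$. Equations 20, 23 and 25 give

$$P_1(\mathcal E^c)\le Cd^C(h^3+h\nu^2). \tag{26}$$

On $\mathcal E$, the displacement

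$$S(x)-x=a\big[\bar D_r(y)-y\big]+a(y-x)+a\,e_r(y)$$

has norm at most $2\sqrt h$.

Suppose $S(x)=S(x')$ for $x,x'\in\mathcal E$. Then $|x-x'|\le4\sqrt h$, and Equation 24 gives $|y(x)-y(x')|\le2|x-x'|$. Apply Lemma 8 and Equation 22 to the difference of the two displacements. The result is $|x-x'|\le C\sqrt h\,|x-x'|$, so $x=x'$. Thus $S$ is injective on $\mathcal E$.

### C.5 Comparing densities

We have $y-\bar y=ae_1$ and

$$\nabla S=(1-a)I+a\big[\nabla\bar D_r(y)+\nabla e_r(y)\big]\nabla y.$$

Together with Lemma 8 and Equation 21, these identities give, on $\mathcal E$,

$$|S-\Phi|+\|\nabla S-\nabla\Phi\|_F\le m^C\big(h^3+hg_1(x)+hg_r(y(x))\big). \tag{27}$$

Both Jacobians are within $C\sqrt h$ of $I$, and both images lie in the window of $x$. Since $P_r(\Phi)\det\nabla\Phi=P_1$, the absolute value of

$$\zeta=\log\frac{P_r(S)\det\nabla S}{P_1}$$

also satisfies the bound in Equation 27, with a larger $C$.

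By injectivity and a change of variables, $S_\#P_1$ and $P_r$ have common mass at least $\int_{\mathcal E}P_1\min(1,e^\zeta)$. Equations 23, 25 and 26, together with Cauchy–Schwarz, now give

$$\mathrm{TV}(S_\#P_1,P_r)\le P_1(\mathcal E^c)+\int_{\mathcal E}|\zeta|\,P_1\le Cd^C(h^3+h\nu).$$

Summing the $T/h$ terms in Equation 18 and using Equation 19 proves Equation 8. □

## D Proof of Corollary 4

For part (a), we have $\varepsilon^{2/5}/4\le\lambda\le\varepsilon^{2/5}/2$. Substitute this into Equation 8.

For part (b), note that $h\le\varepsilon^{2/5}$.

**Case 1: $\lambda\ge\varepsilon^{2/3}$.** Take $f=v^\lambda$. Theorem 1 bounds Heun's error below by $c\lambda-C(\lambda+2h)^2$. This is at least $c\lambda/2$ when $\lambda_1$ and $\varepsilon_0$ are small. The same bound applies to exact integration.

**Case 2: $\lambda<\varepsilon^{2/3}$.** Put $\ell=\varepsilon^{1/3}$. Let $z^{(1)}$ denote the first coordinate and $\mathbf e_1$ the first basis vector. For a small constant $c_1>0$, define

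$$\xi(z)=c_1\varepsilon\sin(z^{(1)}/\ell)\,\mathbf e_1,\qquad e_u=(\nabla\Phi_u\,\xi)\circ\Phi_u^{-1}.$$

Then $|e_u|\le Cc_1\varepsilon$ and $\|\nabla e_u\|_F\le Cc_1\varepsilon^{2/3}$. By Lemma 6(i), the field $v^\lambda+e$ has excess loss at most

$$Cc_1^2(\varepsilon^2+\lambda\varepsilon^{4/3})\le\varepsilon^2.$$

Run Heun from $z$ with the fields $v^\lambda$ and $v^\lambda+e$. Call the iterates $Z_n$ and $\tilde Z_n$. The discrete Grönwall inequality gives $\delta_n:=\tilde Z_n-Z_n=O(\varepsilon)$.

By Equation 15 and $h^2\le\varepsilon^{4/5}$, every evaluation with time label $u$, in either run, occurs within $O_*(\varepsilon^{2/3})$ of $z_u^\star$. At such points, and on the segments between them,

$$e_u=\nabla\Phi_u(z)\xi(z)+O_*(\varepsilon^{4/3}),\qquad\nabla v_u^\lambda=K_u(z_u^\star)+O_*(\varepsilon^{2/3}).$$

The two predictors differ by $\delta_n+O(h\varepsilon)$. Replacing the label $u_{n+1}$ by $u_n$ in the difference of the velocities costs $O_*(h\varepsilon)$, and $h\varepsilon\le\varepsilon^{4/3}$.

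Thus Equation 13 holds with $b(u)=\nabla\Phi_u(z)\xi(z)$, $\alpha_1=\varepsilon^{4/3}$ and $\alpha_2=\varepsilon$. Equation 14 and the chain rule give

$$\tilde Z_N-Z_N=T\,\nabla\Phi_T(z)\,\xi(z)+O_*(\varepsilon^{4/3}).$$

Let $w$ and $\tilde w$ be the first coordinates of $\Phi_T^{-1}(Z_N)$ and $\Phi_T^{-1}(\tilde Z_N)$. Then

$$w=z^{(1)}+O_*(\varepsilon^{2/3}),\qquad\tilde w-w=c_1T\varepsilon\sin(z^{(1)}/\ell)+O_*(\varepsilon^{4/3}).$$

It follows that

$$\cos(\tilde w/\ell)-\cos(w/\ell)=-c_1T\varepsilon^{2/3}\sin^2(z^{(1)}/\ell)+O_*(\varepsilon).$$

By the Riemann–Lebesgue lemma, $\mathbb E\sin^2(Z_0^{(1)}/\ell)\to1/2$ as $\varepsilon\to0$. A test function bounded by one therefore separates the two output laws by at least $c\varepsilon^{2/3}$. By the triangle inequality, one of them is at total variation distance at least $c'\varepsilon^{2/3}$ from $p_T$.

The estimates are uniform in $h$, so letting $h\to0$ covers exact integration. □

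## E Proof of Proposition 5

Write $b=2v^\lambda-z$ and $\Sigma=2I+2\lambda[\nabla v^\lambda+(\nabla v^\lambda)^\top]$. Lemma 6(ii) gives $\lambda\|\nabla v^\lambda\|_{\rm op}\le1/3$, so $\Sigma\succeq\frac23I$. By the same lemma, $b$ and $\Sigma^{1/2}$ are continuous and uniformly Lipschitz in $z$. Equation 9 therefore has a unique strong solution, and its martingale problem is well posed.

Multiply the first identity in Equation 10 by $p$ and take the divergence:

$$\operatorname{div}(pv^\lambda)-\lambda\sum_{i,j}\partial_i\partial_j\big(p\,\partial_jv_i^\lambda\big)=\operatorname{div}(pv).$$

Using $\nabla p+pz=pv$ and Equation 3, we obtain

$$-\operatorname{div}(pb)+\frac12\sum_{i,j}\partial_i\partial_j(p\Sigma_{ij})=-2\operatorname{div}(pv)+\operatorname{div}(pz+\nabla p)=\partial_up.$$

Thus $(p_u)$ solves the Fokker–Planck equation of Equation 9.

The superposition principle (Trevisan, 2016) applies to any narrowly continuous curve of probability measures that solves this equation and satisfies $\int_0^T\!\int(|b|+\|\Sigma\|)\,dp_u\,du<\infty$. It states that the curve is the family of marginals of a solution to the martingale problem. The integrability condition holds because $\Sigma$ is bounded and $b$ grows linearly. Uniqueness gives $Z_u\sim p_u$. □
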